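# Near-Tight Last-Iterate Privacy Bounds for Smooth Convex Models Trained by DP-SGD with Per-Example Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth, convex, Lipschitz losses on a bounded domain, the last-iterate privacy loss of noisy gradient descent stops growing after about $n/\eta$ steps, where $n$ is the sample size and $\eta$ the step size. Altschuler and Talwar, who proved this, asked whether it extends to per-example gradient clipping. We show that it does not. With clipping, the saturation time is $n^2/\eta$ up to logarithmic factors, and until then the last iterate needs asymptotically as much noise as the whole trajectory. The lower bound uses logarithmic dimension, persists under weight decay, and extends to random mini-batches at small step sizes. Its main ingredient is a universality theorem: with one extra coordinate, clipped gradients of smooth convex losses can be summed to any polynomial vector field, up to scale. Shifted iterates and a localization argument then show that a suitable field stores the likelihood-ratio statistic of the run in the final model. As an application, we give datasets on which switching clipping on, at unchanged noise, turns a vanishing privacy loss into near-certain identification of a record.

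## 1 Introduction

Standard accounting for DP-SGD [1] charges for every iterate, although often only the last is released. Privacy amplification by iteration [11] exploits this difference. Altschuler and Talwar [2] determined its strength for smooth convex Lipschitz losses. With the Lipschitz constant, smoothness and domain radius equal to one, a fixed privacy level after $T$ steps requires noise variance

$$\sigma^2\asymp n^{-2}\min\{T,\ n/\eta\}.\tag{1}$$

Implementations of DP-SGD enforce bounded sensitivity by clipping each gradient. For generalized linear models, clipping amounts to substituting another convex loss [17], so the guarantee still applies. Whether it applies to general convex losses was left open in [2, Section 6]. Later work proved convergent bounds with clipping [5, 8, 14, 15], but for full batches their limits do not decay with $n$. The best lower bound we know of remained that of [2], a factor of $n$ away.

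We close this gap up to logarithmic factors. For clipped full-batch training on smooth convex losses, (1) must be replaced by

$$\sigma^2=\widetilde\Theta\big(n^{-2}\min\{T,\ n^2/\eta\}\big).$$

Our starting point is the optimization analysis of private Kolmogorov–Arnold networks by Wang et al. [19]. They treat clipping as a state-dependent reweighting of the losses, absorb telescoping perturbations into a shifted iterate, and use a bootstrap to show that the projection never acts. We use these ideas for a privacy lower bound. Where they freeze the clipping coefficients to recover a gradient, we prescribe how the coefficients vary and thereby program the dynamics.

Three obstacles arise: *(i)* the program must consist of convex losses and be accurate below the $1/n$ influence of one record; *(ii)* the statistic to be stored has a range far larger than the domain; and *(iii)* noise and projection keep disturbing the memory.

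The paper contributes the following.

- **Noise calibration.** We determine the noise needed by the clipped full-batch last iterate, with the sharp constant before saturation and up to $\log^7T$ afterwards (Theorem 4.1).
- **An explicit attack.** A statistic of the final model behaves like the Gaussian mechanism given by composition, also for random mini-batches (Theorem 4.2).
- **Universality of clipping.** Clipped convex losses realize arbitrary polynomial dynamics exactly (Theorem 4.3).
- **Applications.** Clipping can make a private algorithm non-private, and weight decay does not prevent this unless it is within logarithmic factors of the smoothness.

## 2 Related Work

**Amplification by iteration.** Convergent privacy bounds were proved for strongly convex losses in [9, 20] and for bounded domains in [2], and were sharpened in [6]. They require a nonexpansive gradient step.

**Upper bounds with clipping.** The bounds of [5, 8, 14, 15] allow clipping. The closest to ours is that of Chien and Li [8], who refer to [2] for a lower bound. Our upper bound is a closed-form variant of their argument, and we claim no novelty for it. Bravo et al. [7] show that this technique gives no gain in $n$ for nonsmooth convex losses. That limits the technique, whereas our result limits the algorithm.

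**Negative results.** Song et al. [17] show that clipped gradients of a convex loss need not form a gradient field. Annamalai [4] rules out amplification for unrestricted losses by making the other records store the likelihood ratio in the leading digits of the iterate. We borrow this use of the other records. That construction, however, is non-convex, has a discontinuous gradient, and uses an unbounded domain.

**Tools.** Besides [19], shifted iterates appear in the correlated-noise analysis of [13]. Decomposing divergence-free polynomial fields into shears goes back to Andersén [3]. Our memory combines a Stuart–Landau oscillator with regenerative frequency dividers [16].

## 3 Problem Setting

**Notation.** A dataset is a list $S=(\ell_1,\dots,\ell_n)$ of losses on a Euclidean space. Neighbors differ by replacing one loss. Let $\mathcal K$ be the ball of radius $R$ about the origin, and let $\operatorname{clip}(v)=v\min\{1,C/\|v\|\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

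### 3.1 Algorithm: Projected DP-SGD with Clipping

Starting at $W_0=0$, the algorithm computes

$$W_{t+1}=\Pi_{\mathcal K}\big(W_t-\eta(v_t+\omega W_t)+\eta\sigma Z_t\big),\qquad v_t=\frac1B\sum_{i\in\mathcal B_t}\operatorname{clip}(\nabla\ell_i(W_t)),\tag{2}$$

and releases only $W_T$. Here $\sigma>0$, the $Z_t$ are standard Gaussian vectors, and the $\mathcal B_t$ are uniform $B$-subsets of $[n]$, all independent. The parameter $\omega\ge0$ is weight decay. Set

$$\bar\beta=\min\Big\{\beta,\frac CR\Big\},\qquad k=\lceil\log_2T\rceil.$$

**Assumption 3.1.** Every loss is convex with $\beta$-Lipschitz gradient. Also $T\ge2$, $\eta\bar\beta\le2$, $\eta\omega\le1$ and $\beta R\ge C/n$.

This assumption is in force throughout. Its last condition excludes only nearly linear losses, for which Lemma A.3 with $H=4C/n$ recovers the scale in [2].

### 3.2 Privacy Parameters

The algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P_S(W_T\in E)\le e^\varepsilon\mathbb P_{S'}(W_T\in E)+\delta$ for all neighbors $S,S'$ and events $E$. A pair of distributions is $\mu$-GDP if it is at least as hard to distinguish as $\mathcal N(\mu/2,1)$ and $\mathcal N(-\mu/2,1)$ [10]. Let $\mu_*=\mu_*(\varepsilon,\delta)$ be the largest separation at which this Gaussian pair is $(\varepsilon,\delta)$-DP. Define

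$$\mu=\frac{2C\sqrt T}{n\sigma},\qquad T_\star=\frac{n^2\bar\beta R^2}{\eta C^2},\qquad \Lambda=\frac{\bar\beta R^2}{\eta\sigma^2}=\frac{C^2T_\star}{n^2\sigma^2}.$$

For $B=n$, composition shows that the whole trajectory is $\mu$-GDP.

## 4 Last-Iterate Privacy Bounds for Clipped DP-SGD

### 4.1 Technical Challenges

Suppose that one record pushes with force $\pm C$ along one axis. An observer of the trajectory would add up the noisy pushes. Linear losses do this addition in the iterate itself, but only until it reaches the boundary, after about $nR/(\eta C)$ steps. This is the lower bound of [2]. To go further, the sum must be moved into other coordinates.

The first difficulty is convexity. If the clipping coefficients $\alpha_i$ are frozen, the update direction is the gradient of the convex function $n^{-1}\sum_i\alpha_i\ell_i$. Any expansion must therefore come from the variation of the $\alpha_i$. An approximate construction risks errors larger than the signal $C/n$, so we seek exact identities.

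The second difficulty is space. When $\beta R\ge C$, the sum ranges over an interval of length nearly $nR$. Rescaling it to fit inside $\mathcal K$ would bury it in fresh noise. It has to be stored along a long curve with error correction.

The third difficulty is duration. The transfer must lose almost nothing over nearly $T_\star$ steps, and a single projection would break the telescoping identity behind it.

### 4.2 Main Theorems

**Theorem 4.1 (Noise calibration).** *Fix $\varepsilon>0$ and $\delta,\gamma\in(0,1)$. There is $c=c(\varepsilon,\delta,\gamma)>0$ such that the following holds whenever $B=n$, $k\le cn$ and $\omega\le c\bar\beta/k^3$.*

*(a) In every dimension, (2) is $(\varepsilon,\delta)$-DP if*

$$\sigma^2\ge\frac{4C^2}{n^2\mu_*^2}\min\{T,\ 40\,T_\star\}.$$

*(b) In dimension $2k+4$, (2) is not $(\varepsilon,\delta)$-DP if*

$$\sigma^2\le(1-\gamma)\frac{4C^2}{n^2\mu_*^2}\min\Big\{T,\ \frac{c\,T_\star}{k^7}\Big\}.$$

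**Interpretation.** For $T\le cT_\star/k^7$, hiding the trajectory saves at most a $\gamma$-fraction of the noise variance. When $\beta R\ge C$, we have $T_\star=n^2R/(\eta C)$, which is $n$ times the saturation scale without clipping. Beyond $T_\star$, the required variance is $\widetilde\Theta(\bar\beta R^2/\eta)$ and has no factor $1/n$.

Part (b) follows from a more precise result.

**Theorem 4.2 (A Gaussian statistic of the last iterate).** *There is an absolute constant $c_0\ge1$ with the following property. Let $g\ge1$ and $\Gamma=\Lambda/(c_0(gk)^7)$. Assume*

$$\Gamma\ge1,\qquad n\ge c_0k,\qquad \omega\le\frac{\bar\beta}{c_0(gk)^3},\qquad 0<\nu\le\min\{\mu,\sqrt\Gamma\}.$$

*Assume also that either $B=n$ or*

$$B\ge\max\Big\{\frac{g^2C^2}{\sigma^2},\ \sqrt k\,\frac\mu\nu\,\frac{n\eta C}{R}\Big\}.\tag{3}$$

*Then there are neighbors $S^\pm$ in dimension $2k+4$, whose losses are $c_0gkC$-Lipschitz on $\mathcal K$, and a measurable function $\Phi$ with the following property. The run on $S^\pm$ carries a standard normal variable $G$ such that, for all $\tau\ge1$,*

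$$\mathbb P\Big(\big|\Phi(W_T)-(G\pm\nu/2)\big|>\frac{c_0(\tau+\nu)}g\Big)\le2e^{-\tau^2}+e^{-\Gamma}.$$

The datasets are built with the next theorem. A *monomial field* is a map $y\mapsto a\,y_{i_1}\cdots y_{i_l}e_i$, with coefficient $a$ and degree $l\ge0$.

**Theorem 4.3 (Universality).** *Let $V:\mathbb R^d\to\mathbb R^d$ be a sum of at most $N$ monomial fields of degree at most $m$, with coefficients bounded in absolute value by $A\ge1$. Fix $y^*\in[-1,1]^d$ and put*

$$Y^*=(y^*,0),\quad Q=[-2,2]^{d+1},\quad r=\frac R{3\sqrt{d+1}},\quad M=2^{m+3}(N+2d).$$

*There is $c_m$, depending only on $m$, such that for every $0<\kappa\le\bar\beta/(c_mA^3M^2)$ there are convex $\beta$-smooth losses $\ell_1,\dots,\ell_M$ on $\mathbb R^{d+1}$ satisfying*

$$\sum_{j=1}^M\operatorname{clip}\big(\nabla\ell_j(r(Y-Y^*))\big)=\kappa r\,\big(V(y),\ (d+1-\operatorname{div}V(y))\,p\big)$$

*for all $Y=(y,p)\in Q$. These losses are $c_mAMC$-Lipschitz on $\mathcal K$.*

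**Remark 4.4 (The extra coordinate).** The set $r(Q-Y^*)$ lies in $\mathcal K$, and $p$ does not feed back into $y$. Inside $Q$, the first $d$ coordinates therefore follow a noisy Euler scheme for a polynomial differential equation of our choice.

### 4.3 Proof Sketch of Theorem 4.2

Appendices B and C carry out the following steps in full.

**Step 1: Prescribe the clipping coefficients.** Take a loss that is linear in a direction $a$, and steep and convex in an orthogonal direction $b$. Its clipping coefficient depends on $\langle b,w\rangle$ and multiplies the force along $a$. Two such losses and two unclipped corrections give a shear $\psi(\langle b,w\rangle)a$ plus a small multiple of $w$.

**Step 2: Assemble polynomial fields.** One extra coordinate makes any polynomial field divergence-free, and polarization splits it into shears.

**Step 3: Build a memory.** The differing record pushes a coordinate $x$. Whatever the restoring force removes from $x$ is added, multiplied by $g$, to the angle $\theta_0$ of a planar oscillator. Then $k$ further oscillators each turn at half the speed of their predecessor.

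**Step 4: Shift and localize.** We write the innovations as $O_{t+1}-(1-h)O_t$, the telescoping form treated in [19], and subtract $O_t$ from the unprojected trajectory. The shifted trajectory stays in an invariant set while $O_t$ is small, so the projection is inactive.

**Step 5: Decode.** The final positions of the oscillators determine the total angle $\theta_0$, including its full turns.

**Step 6: Telescope.** In the shifted variable $x+\theta_0/g$, the restoring force cancels exactly. What remains is the sum of the noisy pushes, with relative error $O(1/g)$.

## 5 Applications

The proofs for this section are in Appendix D.

### 5.1 Clipping Can Destroy Privacy

**Corollary 5.1.** *Let $C=R=\beta=\eta=1$, $\omega=0$, $B=n$, $T=n^2$ and $\sigma^2=n^{-1/2}$. For large $n$ there are neighbors $S^\pm$ in dimension $O(\log n)$ with both properties below.*

1. *If (2) is run without clipping, the two outputs are $\mu'$-GDP with $\mu'^2=O(\log n/\sqrt n)$.*
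2. *If (2) is run with clipping, a test identifies the dataset from $W_T$ with error probability $\exp(-\Omega(\sqrt n/\log^7n))$.*

### 5.2 Other Standard Regimes

**Random mini-batches.** The guarantee of [2] fails under clipping at every batch size, once the step size is small enough.

**Corollary 5.2.** *Let $C=R=\beta=1$ and $\omega=0$. Let $n\to\infty$ with $\mu$ fixed and*

$$k=o(n),\qquad B\ge\sqrt k\,\eta n,\qquad T\ge n/\eta,\qquad Tk^7=o(n^2/\eta).$$

*Then there are neighbors $S^\pm$ and statistics $\Phi$ such that $\Phi(W_T)$ converges in law to $\mathcal N(\pm\mu/2,1)$.*

For comparison, the order-$\alpha$ Rényi bound of [2] is $O(\alpha\mu^2n/(\eta T))$, which vanishes when $\eta T/n\to\infty$.

**Weight decay.** Suppose $\beta R\le C$. Theorem 4.1 allows $\omega=c\beta/k^3$, for which the regularized objective has condition number $O(\log^3T)$. Without clipping, strong convexity gives saturation after $\widetilde O(1/(\eta\omega))$ steps [2, 9]. With clipping, it still takes $\widetilde\Omega(T_\star)$ steps. The allowed range of $\omega$ is optimal up to logarithms: for $\omega\ge2\beta$, the clipped update is a $(1-\eta\beta)$-contraction and the contraction analyses apply again.

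## 6 Discussion and Limitations

**On the structure of the losses.** Clipping preserves convexity for a loss that depends on one linear form [17]. Every loss that is actually clipped in our construction depends on only two. The clipping is also mild: for fixed $g$, the threshold is within $O(\log T)$ of the Lipschitz constant.

**Limitations.** A factor $\log^7T$ remains between the two bounds after saturation. The mini-batch lower bound needs (3). For $\nu=\mu$, this says that the injected noise dominates the sampling noise and that one epoch of gradient steps moves at most $R/\sqrt k$. The losses are constructed, so better guarantees remain possible for particular models such as softmax regression, or in fixed dimension. We do not treat correlated noise.

## 7 Conclusion

Per-example clipping lets smooth convex losses implement arbitrary polynomial dynamics, including a memory for the privacy loss of the run. As a result, last-iterate privacy saturates after about $n^2/\eta$ steps instead of $n/\eta$, and composition is asymptotically optimal until then.

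## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022; arXiv:2205.13710.

[3] E. Andersén. Volume-preserving automorphisms of $\mathbb C^n$. Complex Variables, 1990.

[4] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[5] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.

[6] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

[7] M. Bravo, J. P. Flores-Mella, C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

[8] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025.

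[9] R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.

[10] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[11] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[13] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. NeurIPS, 2023.

[14] W. Kong, M. Ribero. Privacy of the last iterate in cyclically-traversed DP-SGD on nonconvex composite losses. arXiv:2407.05237.

[15] H. Liang, W. Zhang, X. He, K. Wu, H. Xing. An improved privacy and utility analysis of differentially private SGD with bounded domain and smooth losses. arXiv:2502.17772.

[16] R. L. Miller. Fractional-frequency generators utilizing regenerative modulation. Proc. IRE, 1939.

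[17] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[19] P. Wang, J. Schuchardt, N. Kalinin, M. Monteiro, J. Zhou, S. Fellenz, C. Lampert, M. Kloft. Optimization risk bounds for Kolmogorov–Arnold networks trained by DP-SGD with correlated noise. arXiv:2605.12648.

[20] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.

# Appendix

## A Useful Lemmas

**Lemma A.1 ([10]).** *GDP is preserved by post-processing, and an adaptive composition of $\mu_t$-GDP steps is $(\sum_t\mu_t^2)^{1/2}$-GDP. A $\mu_*$-GDP pair is $(\varepsilon,\delta)$-DP. If $\nu>\mu_*$ and $G\sim\mathcal N(0,1)$, some threshold $\vartheta$ satisfies*

$$\mathbb P(G+\nu/2>\vartheta)>e^\varepsilon\,\mathbb P(G-\nu/2>\vartheta)+\delta.$$

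Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{uX}\le e^{u^2v/2}$ for all real $u$. Then $\mathbb EX^2\le v$ and $\mathbb P(|X|>u)\le2e^{-u^2/(2v)}$ for $u>0$. Conditional parameters add along martingales.

**Lemma A.2 ([12, Theorem 4]; [18, Sections 2.5–2.6]).** *The centered mean of $B$ draws without replacement from numbers in $[-C,C]$ is $C^2/B$-sub-Gaussian. If $|X|\le|X_1|+|X_2|$ and $X_1,X_2$ are $v$-sub-Gaussian, then $X-\mathbb EX$ is $O(v)$-sub-Gaussian.*

The next lemma is the shifting argument of [2, 6, 8] in the form we need.

**Lemma A.3.** *Let $H>0$, and suppose that $\|P(w)-P'(w')\|\le\|w-w'\|+\eta H$ for all $w,w'\in\mathcal K$. Run $W_{t+1}=\Pi_{\mathcal K}(P(W_t)+\eta\sigma Z_t)$ and its analogue with $P'$, both from the origin. For every $T$, the two last iterates are $\mu_H$-GDP, where*

$$\mu_H^2=\frac{4H^2}{\sigma^2}\Big\lceil\frac{2R}{\eta H}\Big\rceil.$$

*Proof.* Let $t_0=\max\{0,T-\lceil2R/(\eta H)\rceil\}$. Define $X_0=0$ and

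$$X_{t+1}=\Pi_{\mathcal K}(P'(X_t)+u_t+\eta\sigma Z_t).$$

Here $u_t=0$ for $t<t_0$. For $t\ge t_0$, let $u_t$ be $P(W_t)-P'(X_t)$ truncated to length at most $2\eta H$. Projection is nonexpansive, so for $t\ge t_0$,

$$\|W_{t+1}-X_{t+1}\|\le(\|W_t-X_t\|-\eta H)_+.$$

The distance at time $t_0$ is at most $2R$, and is zero if $t_0=0$. Hence $X_T=W_T$.

Thus $W_T$ is the output of the $P'$ recursion driven by $Z_t'=Z_t+u_t/(\eta\sigma)$. Each $u_t$ is determined by the earlier $Z$'s, and so, inductively, by the earlier $Z'$'s. The sequences $Z'$ and $Z$ differ by $T-t_0$ adaptive mean shifts of length at most $2H/\sigma$. Lemma A.1 finishes the proof. ∎

## B Proof of Theorem 4.3

**Step 1: Prescribe the clipping coefficients.**

**Lemma B.1.** *Let $a,b$ be orthonormal, $0<\alpha_0\le1/4$ and $0<\lambda\le\alpha_0^2\bar\beta/5$. Let $\psi:[-R,R]\to[-\lambda R,\lambda R]$ be $\lambda$-Lipschitz. There are four convex $\beta$-smooth losses, each $2C/\alpha_0$-Lipschitz on $\mathcal K$, whose clipped gradients sum to*

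$$\psi(\langle b,w\rangle)\,a+2\alpha_0\lambda w\qquad(w\in\mathcal K).$$

*Proof.* For $|t|\le R$ set

$$\alpha_\pm(t)=\alpha_0+\frac{\pm\psi(t)-\lambda t}{2C},$$

and extend these functions continuously by constants. Both are nonincreasing, and $|\alpha_+'|+|\alpha_-'|\le\lambda/C$ almost everywhere. Since $\lambda R/C\le\alpha_0^2/5$, their values lie in $[\alpha_0/2,3\alpha_0/2]$. In particular, $\sqrt{1-\alpha_\pm^2}\ge0.9$. Define

$$\ell_\pm(w)=\pm C\langle a,w\rangle+C\int_0^{\langle b,w\rangle}\sqrt{\alpha_\pm(t)^{-2}-1}\,dt.$$

The integrand is nondecreasing, with derivative

$$\frac{|\alpha_\pm'|}{\alpha_\pm^2\sqrt{1-\alpha_\pm^2}}\le\frac{5\lambda}{C\alpha_0^2}\le\frac\beta C.$$

So $\ell_\pm$ is convex and $\beta$-smooth. With $t=\langle b,w\rangle$, its gradient has norm $C/\alpha_\pm(t)\in(C,2C/\alpha_0]$. Its clipping coefficient is therefore exactly $\alpha_\pm(t)$, and

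$$\operatorname{clip}(\nabla\ell_+)+\operatorname{clip}(\nabla\ell_-)=\psi(t)a+q(t)b,\qquad q=C\sqrt{1-\alpha_+^2}+C\sqrt{1-\alpha_-^2}.$$

The bounds on $\alpha_\pm$ give $0\le q'\le2\alpha_0\lambda$ and $0\le q\le2C(1-\alpha_0^2/8)$. Hence

$$\ell_0(w)=\frac{\alpha_0\lambda}2\|w\|^2-\frac12\int_0^{\langle b,w\rangle}q(t)\,dt$$

is convex and $\alpha_0\lambda$-smooth. On $\mathcal K$ its gradient has norm at most $C\alpha_0^3/5+C(1-\alpha_0^2/8)\le C$, so it is not clipped. The losses $\ell_+,\ell_-,\ell_0,\ell_0$ have the required sum. ∎

**Step 2: Assemble polynomial fields.**

The field $\widetilde V(y)=V(y)-(y-y^*)$ is a sum of at most $N+2d$ monomial fields with coefficients at most $A$. We may assume $m\ge1$: if $m=0$, the decomposition below uses one term for each constant field and two for each linear one, after merging the terms for $\chi$ and $-\chi$, so the same count applies.

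Let $f(y)e_i$ be one of these monomial fields, of degree $l$. Let $e_p$ be the last basis vector and $J=e_ie_p^\top-e_pe_i^\top$. Then

$$J\nabla\big(p\,f(y)\big)=f(y)e_i-p\,\partial_if(y)\,e_p.\tag{4}$$

Apply the polarization identity

$$t_0t_1\cdots t_l=\frac1{2^{l+1}(l+1)!}\sum_{\chi\in\{\pm1\}^{l+1}}\chi_0\cdots\chi_l\Big(\sum_j\chi_jt_j\Big)^{l+1}$$

to $p\,f(y)$, with $t_0=p$. It writes (4) as a sum of $2^{l+1}$ terms of the form

$$c_b\,\langle b,Y\rangle^l\,Jb,\qquad |c_b|\le A,\quad\|b\|_1\le m+1,\quad b_p=\pm1.$$

Both $b$ and $Jb$ are nonzero, and they are orthogonal because $J$ is antisymmetric. Sum over the monomials and pad with zero terms. This expresses $(\widetilde V,-p\operatorname{div}\widetilde V)$ as a sum of exactly $M/4$ such shears.

Truncate each $\langle b,Y\rangle$ to $[-2(m+1),2(m+1)]$, which changes nothing on $Q$. Substitute $Y=Y^*+w/r$ and multiply by $\kappa r$. Each shear becomes $\psi(\langle\hat b,w\rangle)\hat a$, with $\hat b=b/\|b\|$ and $\hat a=Jb/\|Jb\|$. For some $c_m'\ge1$ and $\lambda=c_m'\kappa A$, every such $\psi$ is $\lambda$-Lipschitz and bounded by $\lambda r\le\lambda R$.

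Take $\alpha_0=2/(c_m'AM)\le1/4$. For suitable $c_m$, the hypothesis on $\kappa$ gives $\lambda\le\alpha_0^2\bar\beta/5$. Apply Lemma B.1 to every shear. The linear terms add up to $(M/2)\alpha_0\lambda w=\kappa w$, so the total on $Q$ is

$$\kappa r\big(\widetilde V,-p\operatorname{div}\widetilde V\big)+\kappa r(y-y^*,p)=\kappa r\big(V,(d+1-\operatorname{div}V)p\big).$$

The Lipschitz constant is $2C/\alpha_0=c_m'AMC$. ∎

## C Proof of Theorem 4.2

Implicit constants in this appendix do not depend on $c_0$, which is chosen last and sufficiently large.

**Step 3: Build a memory.**

Let $d=2k+3$ and write $y=(x,z_0,\dots,z_k)\in\mathbb R\times\mathbb C^{k+1}$. Put $y^*=(0,1,\dots,1)$. Take $m=4$, $N=30k$ and $A=2g$ in Theorem 4.3, so that $M\asymp k$ and $r\asymp R/\sqrt k$. Define

$$\kappa=\frac{c_1\bar\beta}{g^3k^2},\qquad n_0=\Big\lfloor\frac{n-1}{M+1}\Big\rfloor,\qquad \bar\kappa=\frac{\kappa n_0}n,\qquad h=\eta\bar\kappa.$$

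Choose the absolute constant $c_1$ so small that $\kappa$ is admissible in Theorem 4.3 and

$$4000gk\,\kappa\le\bar\beta,\qquad 4000gk\,h\le1.\tag{5}$$

Since $n\ge c_0k$, we have $\bar\kappa\asymp\bar\beta/(gk)^3$, and hence $\omega\le\bar\kappa$. Define $V^\circ$ by

$$V^\circ_x=0,\qquad V^\circ_{z_0}=-(1-|z_0|^2)z_0-\mathrm i\,gxz_0\big(1+h(1-|z_0|^2)\big),\qquad V^\circ_{z_j}=\bar z_j(z_j^2-z_{j-1})$$

for $1\le j\le k$. Let $V=V^\circ-(\omega/\bar\kappa)(y-y^*)$. In real coordinates, $V$ has at most $12+8k+2d\le30k$ monomials, of degree at most four and with coefficients at most $2g$. Consequently $|\operatorname{div}V|\le1920gk$ on $Q$.

Take the $M$ losses that Theorem 4.3 provides for $V$. Add the following loss, written in the coordinates $Y=Y^*+w/r$:

$$\kappa r^2\Big(\int_0^x\frac{\arctan(hgu)}{hg}\,du+1000gk\,p^2\Big).$$

It is convex, and $\bar\beta$-smooth in $w$ by (5). Its gradient vanishes at $w=0$, so it is not clipped on $\mathcal K$.

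The first $n-1$ records of $S^\pm$ are $n_0$ copies of each of these $M+1$ losses, padded with zero losses. The last record is $w\mapsto\mp(C\nu/\mu)\langle e_x,w\rangle$, which is not clipped. All the losses are $O(gkC)$-Lipschitz on $\mathcal K$.

Let $\widetilde W_t$ follow (2) without projection, using the same batches and noise, and put $Y_t=Y^*+\widetilde W_t/r$. Whenever $Y_t\in Q$,

$$Y_{t+1}=\Psi(Y_t)+\zeta_t,\qquad \zeta_t=\pm s\,e_x+\sigma_0Z_t+\xi_t,\tag{6}$$

where $\sigma_0=\eta\sigma/r$ and $s=\eta C\nu/(\mu nr)=\nu\sigma_0/(2\sqrt T)$. The map $\Psi$ is

$$\begin{aligned}
x&\mapsto x-g^{-1}\arctan(hgx),\\
z_0&\mapsto z_0\big(1+h(1-|z_0|^2)\big)(1+\mathrm i\,hgx),\\
z_j&\mapsto z_j-h\bar z_j(z_j^2-z_{j-1}),\\
p&\mapsto(1-hD(y))\,p,
\end{aligned}$$

with $D=d+1-\operatorname{div}V+2000gk+\omega/\bar\kappa\in[1,4000gk]$ on $Q$.

The vector $\xi_t$ is $-\eta/r$ times the difference between the batch average and the full average of the clipped gradients at $\widetilde W_t$. Thus $\zeta_t$ is defined for all $t$, even outside $Q$. Set $\sigma_B=0$ if $B=n$, and $\sigma_B=\eta C/(r\sqrt B)$ otherwise. Given the past, $\xi_t$ is independent of $Z_t$, and its coordinates are $\sigma_B^2$-sub-Gaussian by Lemma A.2. Condition (3) gives

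$$\sigma_B\le\sigma_0/g,\qquad\sigma_B^2\lesssim s.\tag{7}$$

**Step 4: Shift and localize.**

Let $|Y|_*=\max\{|x|,|p|,|z_0|,\dots,|z_k|\}$ and $\rho=10^{-3}/g$. Let $\mathcal I$ be the set on which

$$|x|\le2\rho,\qquad|p|\le\rho,\qquad\big||z_0|-1\big|\le10^{-3},\qquad|z_j^2-z_{j-1}|\le0.05\quad(1\le j\le k).$$

On $\mathcal I$, induction on $j$ gives $0.85\le|z_j|^2\le1.15$ and $0.9\le|z_j|\le1.1$. Hence $Q$ contains the $10^{-3}$-neighborhood of $\mathcal I$.

**Lemma C.1.** *If $Y\in\mathcal I$ and $|u|_*\le\rho$, then $Y^+=\Psi(Y)+hu\in\mathcal I$, and $|z_j^+-z_j|\le0.06h$ for all $j$.*

*Proof.* The $x$-component of $\Psi$ is odd and increasing. At $2\rho$ it is at most $2\rho-h\rho$, because $\arctan v\ge v/2$ on $[0,1]$. So $|x^+|\le2\rho$. Since $h\le hD\le1$, we also have $|p^+|\le(1-h)\rho+h\rho=\rho$.

With $a=|z_0|$,

$$a\big(1+h(1-a^2)\big)-1=(a-1)\big(1-ha(1+a)\big).$$

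Also $1\le|1+\mathrm i\,hgx|\le1+2\cdot10^{-6}h^2$. Therefore

$$\big||z_0^+|-1\big|\le10^{-3}(1-1.9h)+3\cdot10^{-6}h+10^{-3}h\le10^{-3}.$$

Write $\Delta_j=z_j^+-z_j$ and $E_j=z_j^2-z_{j-1}$. From $|1-a^2|\le0.0021$ and $g|x|\le0.002$ we get $|\Delta_0|\le0.006h$. For $j\ge1$, $|\Delta_j|\le(1.1\cdot0.05+0.001)h\le0.06h$. Finally,

$$E_j^+=(1-2h|z_j|^2)E_j+2hz_ju_{z_j}+\Delta_j^2-\Delta_{j-1},$$

so $|E_j^+|\le0.05(1-1.7h)+(0.0022+0.0036+0.06)h\le0.05$. ∎

Define $O_0=0$ and $O_{t+1}=(1-h)O_t+\zeta_t$. The shifted iterate is $\widehat Y_t=Y_t-O_t$. Write $\Psi=\mathrm{id}-hF$. The formulas for $\Psi$ show that $F$ is $O(gk)$-Lipschitz on $Q$ in the norm $|\cdot|_*$. If $Y_t,\widehat Y_t\in Q$, then (6) becomes

$$\widehat Y_{t+1}=\Psi(\widehat Y_t)+hu_t,\qquad u_t=O_t+F(\widehat Y_t)-F(Y_t),\qquad|u_t|_*\lesssim gk\,|O_t|_*.$$

Choose $\rho_0\asymp1/(g^2k)$, with $\rho_0\le10^{-3}$, so that $|O_t|_*\le\rho_0$ forces $|u_t|_*\le\rho$. Let $\mathcal E$ be the event that $|O_t|_*\le\rho_0$ for all $t\le T$.

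**Lemma C.2.** *We have $\mathbb P(\mathcal E^c)\le e^{-\Gamma}$. On $\mathcal E$, for every $t\le T$, we have $\widehat Y_t\in\mathcal I$, $Y_t\in Q$ and $W_t=\widetilde W_t$.*

*Proof.* Each real coordinate of $O_t$ is a deterministic term plus a $2\sigma_0^2/h$-sub-Gaussian term. By Cauchy–Schwarz, the deterministic term has size at most

$$s\sum_{j<T}(1-h)^j\le s\sqrt{T/h}=\frac{\nu\sigma_0}{2\sqrt h}.$$

Our parameters satisfy

$$\frac{h\rho_0^2}{\sigma_0^2}=\frac{\bar\kappa\rho_0^2r^2}{\eta\sigma^2}\asymp\frac\Lambda{g^7k^6}=c_0k\Gamma.$$

Since $\nu^2\le\Gamma$, the deterministic term is at most $\rho_0/4$ for large $c_0$. The random term exceeds $\rho_0/4$ in absolute value with probability at most $2\exp(-\Omega(c_0k\Gamma))$. A union bound over at most $(2k+4)2^k$ pairs of a coordinate and a time proves the first claim.

On $\mathcal E$, start from $\widehat Y_0=Y^*\in\mathcal I$. If $\widehat Y_t\in\mathcal I$, then $Y_t\in Q$, so Lemma C.1 gives $\widehat Y_{t+1}\in\mathcal I$. Thus $\widetilde W_t\in r(Q-Y^*)\subset\mathcal K$ throughout, and the projected and unprojected runs agree. ∎

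**Step 5: Decode.**

On $\mathcal E$, Lemmas C.1 and C.2 give the following bounds for the unshifted coordinates:

$$|z_{j,t}|\ge0.89,\qquad|z_{j,t}^2-z_{j-1,t}|\le0.06,\qquad|z_{j,t+1}-z_{j,t}|\le0.01.$$

Let $\operatorname{Arg}$ denote the principal argument, and define the total angles

$$\theta_{j,t}=\sum_{t'<t}\operatorname{Arg}(z_{j,t'+1}/z_{j,t'}).$$

Each summand has size at most $0.02$, and $|\operatorname{Arg}(z_{j-1,t}/z_{j,t}^2)|\le0.1$. The quantity

$$\theta_{j-1,t}-2\theta_{j,t}-\operatorname{Arg}(z_{j-1,t}/z_{j,t}^2)$$

lies in $2\pi\mathbb Z$, starts at zero, and changes by less than one per step. It is therefore always zero. Iterating over $j$ yields

$$\theta_{0,T}=2^k\theta_{k,T}+\sum_{j=1}^k2^{j-1}\operatorname{Arg}(z_{j-1,T}/z_{j,T}^2).$$

Since $|\theta_{0,T}|\le0.02\,T\le0.02\cdot2^k$, this gives $|\theta_{k,T}|\le0.12$. Hence $\theta_{k,T}=\operatorname{Arg}z_{k,T}$.

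For $Y=Y^*+w/r$, define

$$\Phi(w)=\frac1{\sigma_0\sqrt T}\Big[x+\frac1g\Big(2^k\operatorname{Arg}z_k+\sum_{j=1}^k2^{j-1}\operatorname{Arg}\frac{z_{j-1}}{z_j^2}\Big)\Big],$$

with $\Phi=0$ if some $z_j$ vanishes. Then, on $\mathcal E$,

$$\Phi(W_T)=\frac{U_T}{\sigma_0\sqrt T},\qquad U_t=x_t+\frac{\theta_{0,t}}g.$$

**Step 6: Telescope.**

Let $m_t$ be the $z_0$-component of $\Psi(Y_t)$. Let $\zeta_t^x$ and $\zeta_t^0$ be the $x$- and $z_0$-components of $\zeta_t$, and similarly for $Z_t$ and $\xi_t$. On $\mathcal E$ we have $|m_t|\ge1/2$ and $|\zeta_t^0|\le2\rho_0$. The factor $1+h(1-|z_{0,t}|^2)$ is positive, so

$$\theta_{0,t+1}-\theta_{0,t}=\arctan(hgx_t)+\operatorname{Arg}(1+\zeta_t^0/m_t).$$

The first term cancels the restoring force on $x$, leaving

$$U_{t+1}-U_t=\zeta_t^x+g^{-1}\operatorname{Arg}(1+\zeta_t^0/m_t).\tag{8}$$

To estimate the last term without conditioning on $\mathcal E$, let $f(u)$ be $\operatorname{Arg}(1+u)$ times a smooth radial cutoff that equals one for $|u|\le1/4$ and zero for $|u|\ge1/2$. Then $f$ has bounded second derivatives, $|f(u)|\lesssim|u|$, and $f(\bar u)=-f(u)$. Put $\widetilde m_t=m_t$ if $|m_t|\ge1/2$, and $\widetilde m_t=1$ otherwise. Let $\phi_t=f(\zeta_t^0/\widetilde m_t)$.

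Summing (8) from $U_0=0$ gives, on $\mathcal E$,

$$\Phi(W_T)=\pm\frac\nu2+G+\frac1{\sigma_0\sqrt T}\sum_{t<T}\Big(\xi_t^x+\frac{\phi_t}g\Big),\qquad G=\frac1{\sqrt T}\sum_{t<T}Z_t^x.\tag{9}$$

Write $\mathbb E_t$ for expectation given the past. The variable $\sigma_0Z_t^0/\widetilde m_t$ is conditionally an isotropic Gaussian, so $f$ has conditional mean zero at it. Expand $f$ around this variable. The linear term has mean zero, because $\xi_t^0$ is conditionally centered and independent of $Z_t$. By (7),

$$|\mathbb E_t\phi_t|\lesssim\mathbb E_t|\xi_t^0|^2\lesssim\sigma_B^2\lesssim s.$$

The conditional means therefore contribute $O(s\sqrt T/(g\sigma_0))=O(\nu/g)$ to (9).

By Lemma A.2 and (7), the martingale differences $\xi_t^x+(\phi_t-\mathbb E_t\phi_t)/g$ are conditionally $O(\sigma_0^2/g^2)$-sub-Gaussian. Their contribution to (9) is $O(\tau/g)$ except with probability $2e^{-\tau^2}$. Adding $\mathbb P(\mathcal E^c)\le e^{-\Gamma}$ proves Theorem 4.2. ∎

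## D Proofs of Theorem 4.1 and the Applications

**Proof of Theorem 4.1(a).** Let $P,P'$ be the noiseless, unprojected full-batch updates on neighboring datasets. Clipping is nonexpansive and bounded by $C$. Hence, for $w,w'\in\mathcal K$,

$$\|P(w)-P'(w')\|\le\|w-w'\|+\eta\min\{2C,\ 2\beta R+2C/n\}\le\|w-w'\|+4\eta\bar\beta R.$$

Apply Lemma A.3 with $H=4\bar\beta R$. Since $\lceil1/(2\eta\bar\beta)\rceil\le2.5/(\eta\bar\beta)$, we get $\mu_H^2\le160\Lambda$. Together with composition, the squared GDP parameter is at most

$$\min\{\mu^2,160\Lambda\}=\frac{4C^2}{n^2\sigma^2}\min\{T,40T_\star\}\le\mu_*^2.\qquad∎$$

**Proof of Theorem 4.1(b).** Let $\nu=\mu_*/\sqrt{1-\gamma}$. By Lemma A.1 and continuity, there are $\vartheta$ and $\iota>0$ such that

$$\mathbb P(G+\nu/2>\vartheta+\iota)-\iota>e^\varepsilon\big(\mathbb P(G-\nu/2>\vartheta-\iota)+\iota\big)+\delta.$$

Choose $\tau\ge1$ with $2e^{-\tau^2}\le\iota/2$, and then $g\ge1$ with $c_0(\tau+\nu)/g\le\iota$. These choices depend only on $\varepsilon,\delta,\gamma$.

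The hypothesis on $\sigma$ gives $\mu\ge\nu$ and $\Lambda\ge\nu^2k^7/(4c)$. For small $c$, it follows that $\Gamma\ge\max\{1,\nu^2,\log(2/\iota)\}$, and the conditions on $n$ and $\omega$ in Theorem 4.2 hold. Thus $\Phi(W_T)$ is within $\iota$ of $G\pm\nu/2$ except with probability $\iota$. The event $\{\Phi(W_T)>\vartheta\}$ violates $(\varepsilon,\delta)$-DP. ∎

**Proof of Corollary 5.1.** Here $\Lambda=\sqrt n$ and $\mu^2=4\sqrt n$. Apply Theorem 4.2 with $g=8c_0$ and $\tau=\nu=\sqrt\Gamma$, where $\Gamma\asymp\sqrt n/\log^7n$. The approximation error is at most $\nu/4$ except with probability $3e^{-\Gamma}$. The sign of $\Phi(W_T)$ therefore errs with probability at most $4e^{-\Gamma/32}$.

The losses are $L$-Lipschitz on $\mathcal K$ with $L=O(\log n)$. Without clipping, the gradient step is nonexpansive because $\eta\le2/\beta$. Lemma A.3 then applies with $H=2L/n$ and gives $\mu'^2=O(L/(n\sigma^2))=O(\log n/\sqrt n)$. ∎

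**Proof of Corollary 5.2.** The assumptions give

$$\frac\Lambda{k^7}=\frac{\mu^2n^2}{4\eta Tk^7}\to\infty,\qquad B\sigma^2=\frac{4BT}{n^2\mu^2}\ge\frac{4\sqrt k}{\mu^2}\to\infty.$$

Let $g\to\infty$ slowly enough that $\Gamma\to\infty$ and $g^2\le B\sigma^2$. Then Theorem 4.2 applies with $\nu=\mu$ for all large $n$. Taking $\tau=\sqrt g$ shows that $\Phi(W_T)-(G\pm\mu/2)$ tends to zero in probability. ∎
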